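\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\fM}{\mathfrak M}

\title{Estimation of the centered log-ratio matrix\\ in the presence of arbitrarily rare taxa}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Microbiome counts are commonly analyzed through their centered log-ratio (\textsc{clr}) matrix. Existing error bounds for a low-rank \textsc{clr} matrix grow with a power of the reciprocal of the smallest abundance, so a few rare taxa make them vacuous. This paper replaces the likelihood by a loss that is strongly convex for every count table, and combines it with a nuclear norm penalty tuned from the data. The risk bound holds for all abundances and all sequencing depths. It depends on row and column sums of reciprocal expected counts, from which any cell may be omitted at a logarithmic price. For bounded rank and polynomially bounded expected counts, the estimator is locally minimax at every matrix up to logarithmic factors. For comparable samples with an arbitrary abundance curve, the minimax rate is found up to constants under a mild sample size condition. In sparse tables with at least as many samples as taxa, the squared error per sample has the order of the number of rarest taxa that together receive $r$ reads per sample, where $r$ is the number of factors. In the setting of Li, Li and Cao (2021), the bound improves theirs by a logarithm and by at least the cube of the ratio of the largest to the smallest abundance.

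\medskip\noindent\emph{Keywords:} Compositional data, Local minimax risk, Low rank, Pseudo-count
\end{abstract}

\section{Introduction}

A sequencing survey of the microbiome records how many reads from each of $n$ samples belong to each of $p$ taxa. The total for a sample is set by the experiment, so analyses are usually based on centered log-ratios \cite{aitchison}. Abundances span many orders of magnitude. Most counts of a rare taxon are therefore zero, and its log-ratios must be inferred from the rest of the table.

Li, Li and Cao \cite{llc} proposed to do this by nuclear norm penalized maximum likelihood. Let $N$ be the total number of reads, let each sample receive a share between $\alpha_R/n$ and $\beta_R/n$, and let $x_{\min}$ and $x_{\max}$ be the extreme relative abundances. For a \textsc{clr} matrix $Z^*$ of rank $r$ and $N\ge(n+p)\log(n+p)$, their Theorem~1 states the rate
\begin{equation}\label{eq:llc}
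\frac1n\|\hat Z-Z^*\|_F^2\lesssim
\frac{x_{\max}^2}{x_{\min}^2}\cdot\frac{\beta_R\vee px_{\max}}{px_{\min}}\cdot\log(n+p)\cdot\frac{r(n+p)}{\alpha_RNx_{\min}} .
\end{equation}
Extreme cells likewise govern the bounds for low-rank compositions \cite{czl}, for log-linear and exponential family matrices \cite{lafond,robin}, and for multinomial logit matrices \cite{notx,ku}. Recent analyses of nonconvex methods also use curvature bounds over the whole parameter range \cite{cx,hg}. McRae and Davenport \cite{md} need no smallest intensity, but they estimate a low-rank mean matrix and not its logarithm. The closest work in spirit is that of Xi, Yu and Chen \cite{xyc}, who avoid the smallest sampling probability in matrix completion by selecting submatrices. They assume known, monotone sampling probabilities and Gaussian factors. In the present problem the precision of a cell is determined by the unknown parameter itself.

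This paper proposes a convex estimator whose risk is governed by the whole table of expected counts (Theorem~\ref{thm:main}). Its loss has curvature at least one in every cell, including the empty ones, and it limits the harm that a rare cell can do. The estimator consequently behaves as if it knew which cells to disregard. As a special case, the first three factors in \eqref{eq:llc} disappear (Corollary~\ref{cor:worst}).

The main gain lies beyond that case, since even the best bound in terms of $x_{\min}$ can be too large by a power of $p$. We show that, for bounded rank, the local minimax risk at any matrix is that of its hardest sub-table, and that the estimator attains it up to logarithmic factors (Theorem~\ref{thm:local}). We also find the minimax rate up to constants for an arbitrary abundance curve (Theorem~\ref{thm:curve}). Approximately low-rank matrices and singular subspaces are covered as well.

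\section{The Poisson-Multinomial Model for Read Counts}

We use the model of \cite{llc}. Let $n,p\ge2$, and let $Z^*\in\mathbb R^{n\times p}$ have zero row sums. Independently across samples,
\[
N_i\sim\mathrm{Pois}(\nu_i),\qquad (W_{i1},\dots,W_{ip})\mid N_i\sim\mathrm{Mult}(N_i;X_i^*),\qquad X^*_{ij}=\frac{e^{Z^*_{ij}}}{\sum_ke^{Z^*_{ik}}}.
\]
The depths $\nu_i>0$ are arbitrary and unknown, and we put $N=\sum_i\nu_i$. Equivalently, the $W_{ij}$ are independent Poisson variables with means
\[
M_{ij}=\nu_iX^*_{ij}.
\]
With $J=I_p-\one\one^T/p$ and the logarithm taken entrywise, $Z^*=(\log M)J$.

We write $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_{\op}$ and $\|\cdot\|_\infty$ for the Frobenius, nuclear, operator and entrywise maximum norms, and $\|\cdot\|_{L_q}$ for the $L_q$ norm of a random variable. The quantity
\[
\tau_s(T)=\sum_{k>s}\sigma_k(T)
\]
is the nuclear norm distance from $T$ to the matrices of rank at most $s$. Unless stated otherwise, $1\le r\le n\wedge p$, and $c,C$ are positive universal constants that may change from line to line.

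\section{Regularized Estimation with a Strongly Convex Loss and Its Computation}

\subsection{The estimator}

Fix a positive rank-one matrix $A=(a_{ij})$ of \emph{pseudo-counts}; a small constant $a_{ij}=a$ is the basic choice. We estimate $T^*_{ij}=\log(M_{ij}/a_{ij})$. The difference $T^*-Z^*$ has the form $u\one^T+\one v^T$, so
\begin{equation}\label{eq:tail}
\tau_{r+2}(T^*)\le\tau_r(Z^*).
\end{equation}
Define
\[
\psi(t)=\begin{cases}(1+t)e^{-t},&t\ge1,\\ (3-t)/e,&t<1,\end{cases}
\qquad
\cL(T)=\sum_{i,j}\Big\{\frac{T_{ij}^2}2+\frac{W_{ij}}{a_{ij}}\,\psi(T_{ij})\Big\},
\]
and
\begin{equation}\label{eq:est}
\hat T(\lambda)=\arg\min_{T\in\mathbb R^{n\times p}}\ \cL(T)+\lambda\|T\|_*,\qquad
\hat Z(\lambda)=\{\hat T(\lambda)+\log A\}J .
\end{equation}

The function $\psi$ is positive, convex and continuously differentiable. Hence $\cL$ is $1$-strongly convex whatever the data, and the minimizer is unique. In a cell with $M_{ij}\ge ea_{ij}$,
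\begin{equation}\label{eq:score}
\frac{\partial\cL}{\partial T_{ij}}(T^*)=-\xi_{ij},\qquad \xi_{ij}=T^*_{ij}\Big(\frac{W_{ij}}{M_{ij}}-1\Big),
\end{equation}
which has mean zero. Each count is thus weighted by the reciprocal of its unknown mean, up to a logarithm. For $\lambda=0$ and $a\le1/e$ one finds $ae^{\hat T_{ij}}=W_{ij}\vee a$, the usual zero replacement.

For $t\ge1$ the loss is a quasi-likelihood in the sense of Wedderburn \cite{wedderburn}. Choosing the weight of an unbiased score so that the loss is convex is also familiar from proper composite losses \cite{rw,zellinger}. The particular weight used here makes the term that does not involve the data exactly quadratic.

\subsection{An accelerated proximal gradient algorithm}

The gradient of $\cL$ is Lipschitz with constant $\Lambda=1+e^{-2}\max_{i,j}W_{ij}/a_{ij}$. Let $\mathcal S_t$ denote soft thresholding of singular values at level $t$. Starting from $T^{(0)}=Y^{(0)}=0$, iterate
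\[
T^{(k+1)}=\mathcal S_{\lambda/\Lambda}\big\{Y^{(k)}-\Lambda^{-1}\nabla\cL(Y^{(k)})\big\},\qquad
Y^{(k+1)}=T^{(k+1)}+\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1}\big(T^{(k+1)}-T^{(k)}\big).
\]
The objective converges at the geometric rate $(1-\Lambda^{-1/2})^k$ \cite[Chapter 10]{beck}. The cost is polynomial in $n$, $p$, $\Lambda$ and the logarithm of the required precision. The theorems below concern the exact minimizer.

\subsection{A data-driven tuning procedure}

Given a target rank $r$, put $\epsilon=(1+\sum_{i,j}W_{ij})^{-1/2}$. Let $\hat\lambda$ be the first value in the sequence $\epsilon,2\epsilon,4\epsilon,\dots$ such that
\begin{equation}\label{eq:rule}
\tau_{r+2}\{\hat T(\lambda)\}\le20(r+2)\lambda ,
\end{equation}
and set $\hat Z_r=\hat Z(\hat\lambda)$. The search takes logarithmically many steps, because $\hat T(\lambda)=0$ once $\lambda\ge\|\nabla\cL(0)\|_{\op}$. Its only inputs are $W$, $A$ and $r$.

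\section{Theoretical Properties of the Estimator}

Put
\[
\ell_{ij}=1\vee|\log(M_{ij}/a_{ij})|,\qquad \Omega_0=\{(i,j):M_{ij}\ge ea_{ij}\},\qquad q=2\lceil\log(n+p)\rceil .
\]
The noise level of a set of cells $\Omega\subset\Omega_0$ is
\begin{equation}\label{eq:v}
v(\Omega)=\max_i\sum_{j:(i,j)\in\Omega}\frac{\ell_{ij}^2}{M_{ij}}
+\max_j\sum_{i:(i,j)\in\Omega}\frac{\ell_{ij}^2}{M_{ij}}
+q\max_{(i,j)\in\Omega}\ell_{ij}^2\Big\|\frac{W_{ij}}{M_{ij}}-1\Big\|_{L_q}^2,
\end{equation}
with $v(\emptyset)=0$. The last term involves no summation. By Lemma~\ref{lem:pois} below,
\begin{equation}\label{eq:third}
q\,\|W_{ij}/M_{ij}-1\|_{L_q}^2\le Cq^3(M_{ij}^{-1}+M_{ij}^{-2}).
\end{equation}
The price of omitting a cell is $c_{ij}=\ell_{ij}^2/(1\vee M_{ij})$ on $\Omega_0$, and $c_{ij}=\ell_{ij}^2$ off $\Omega_0$. Our rate is the best trade-off between noise and omission:
\begin{equation}\label{eq:R}
\cR_r=\min_{\Omega\subset\Omega_0}\Big\{r\,v(\Omega)+\sum_{(i,j)\notin\Omega}c_{ij}\Big\}.
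\end{equation}

\subsection{Risk bounds for exactly low-rank matrices}

\begin{thm}\label{thm:main}
For all depths, all positive rank-one $A$, and every $Z^*$ of rank at most $r$,
\[
\E\|\hat Z_r-Z^*\|_F^2\le C\,\cR_r .
\]
\end{thm}

There is no condition on $N$, on the balance of the depths, or on the entries, singular values or singular vectors of $Z^*$. The set $\Omega$ may have any shape, and the estimator does not know it. Taking $\Omega$ to be the whole table gives a direct comparison with \eqref{eq:llc}.

\begin{cor}\label{cor:worst}
Suppose that $\min_{i,j}M_{ij}\ge\mu\ge\log(n+p)/(n+p)$, and take $a_{ij}=\mu/e$. If $\rank Z^*\le r$, then
\[
\E\|\hat Z_r-Z^*\|_F^2\le C\,\frac{r(n+p)}{\mu}.
\]
For $\lambda=C_0\{(n+p)/\mu\}^{1/2}$ with a suitable universal $C_0$, the same bound holds for $\|\hat Z(\lambda)-Z^*\|_F^2$ with probability at least $1-(n+p)^{-2}$.
\end{cor}

Under the assumptions of \cite{llc} one may take $\mu=\alpha_RNx_{\min}/n$, which gives
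\[
\frac1n\E\|\hat Z_r-Z^*\|_F^2\le C\frac{r(n+p)}{\alpha_RNx_{\min}} .
\]
This is smaller than \eqref{eq:llc} by a factor of order at least $(x_{\max}/x_{\min})^3\log(n+p)$. The condition on $\mu$ excludes no case in which \eqref{eq:llc} is informative. If it fails, the right side of \eqref{eq:llc} exceeds $p(x_{\max}/x_{\min})^3$, while the zero matrix has error at most $p\log^2(x_{\max}/x_{\min})$. We compare with \eqref{eq:llc} as stated in \cite{llc} and use no part of its proof.

\subsection{Risk bounds for approximately low-rank matrices}

\begin{thm}\label{thm:approx}
For all depths, all positive rank-one $A$, and every $Z^*$,
\[
\E\|\hat Z_r-Z^*\|_F^2\le C\big\{\cR_r+\tau_r(Z^*)^2/r\big\}.
\]
Suppose further that $\mu$, $A$ and $\lambda$ are as in Corollary~\ref{cor:worst}, and that $\sum_k\sigma_k(Z^*)^\theta\le\rho_\theta$ for some $0<\theta\le1$. Then, with probability at least $1-(n+p)^{-2}$,
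\[
\|\hat Z(\lambda)-Z^*\|_F^2\le C\Big\{\frac{n+p}\mu+\rho_\theta\Big(\frac{n+p}{\mu}\Big)^{1-\theta/2}\Big\}.
\]
\end{thm}

\subsection{Estimation of the singular subspaces}

\begin{cor}\label{cor:sub}
Let $Z^*$ have rank exactly $r$. Let $V$ and $\hat V$ contain the leading $r$ right singular vectors of $Z^*$ and $\hat Z_r$. Then $\E\|\sin\Theta(\hat V,V)\|_F^2\le C\cR_r/\sigma_r(Z^*)^2$. The same holds for the left singular vectors.
\end{cor}

\subsection{Lower bounds and optimality}

Fix the depths and a \textsc{clr} matrix $Z^0$ with expected counts $M^0$. Its neighborhood and its local minimax risk are
\begin{gather*}
\cN_r(Z^0)=\{Z:\ Z\one=0,\ \rank(Z-Z^0)\le r,\ \|Z-Z^0\|_\infty\le1\},\\
\fM_r(Z^0)=\inf_{\tilde Z}\sup_{Z\in\cN_r(Z^0)}\E_Z\|\tilde Z-Z\|_F^2 .
\end{gather*}
The estimator $\tilde Z$ may use $Z^0$ and the depths. For a nonempty sub-table $S\times Q$, put $m(S,Q)=\max_{S\times Q}M^0_{ij}$. The difficulty of the hardest sub-table is
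\begin{equation}\label{eq:H}
\cH_r=\max_{S,Q}\ \min\Big\{\frac{|S||Q|}{1\vee m(S,Q)},\ \frac{r(|S|+|Q|)}{m(S,Q)}\Big\}.
\end{equation}
Say that $M^0$ is \emph{$(K,\kappa)$-regular} if its rows and its columns can each be partitioned into at most $K$ classes so that, within each resulting block, the ratio of any two entries is at most $\kappa$.

\begin{thm}\label{thm:local}
For every $Z^0$ and all depths, $\fM_r(Z^0)\ge c\,\cH_r$. Now let $\rank Z^0\le r\le(n\wedge p)/2$, let $L\ge1\vee\max_{i,j}|\log M^0_{ij}|$, take $a_{ij}=e^{-L-3}$, and put
\[
\mathcal E=\sup_{Z\in\cN_r(Z^0)}\E_Z\|\hat Z_{2r}-Z\|_F^2 .
\]
\begin{enumerate}
\item[(i)] In all cases, $\mathcal E\le CL^2\{(9L)^{2r+2}+\log^3(n+p)\}\,\cH_r$.
\item[(ii)] If $M^0$ is $(K,\kappa)$-regular, then $\mathcal E\le C\kappa^2L^2\{K^2+\log^3(n+p)\}\,\cH_r$.
\item[(iii)] If all $M^0_{ij}\ge1$, then $\mathcal E\le CL^2\log^3(n+p)\,\fM_r(Z^0)$.
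\end{enumerate}
\end{thm}

Suppose that the expected counts lie between $(n+p)^{-b}$ and $(n+p)^b$ for a fixed $b\ge1$, so that one can take $L=b\log(n+p)$. By (i), a single estimator is then locally minimax up to logarithmic factors at every matrix of bounded rank. Parts (ii) and (iii) give logarithmic factors that do not depend on the rank. For example, if $M^0_{ij}$ is within a constant factor of $\nu_i\pi_j$ for some $\pi$, then grouping $\log\nu_i$ and $\log\pi_j$ into unit intervals gives $K=O(L)$ and $\kappa=O(1)$.

When the samples are comparable, no logarithm is lost. Let $0<m_1\le\dots\le m_p$ be any abundance curve, measured in reads per sample. For $\kappa\ge e^2$ and $r<n\wedge p$, consider
\[
\mathcal P=\{(\nu,Z^*):\ \rank Z^*\le r+1,\ \ \kappa^{-1}\le M_{ij}/m_j\le\kappa\ \text{ for all }i,j\}.
\]
The rank allows for a baseline and $r$ factors. Define
\[
k=\max\Big\{l\le p:\sum_{j\le l}(1\wedge m_j)\le r\Big\},\qquad k_r=\sum_{j\le k}\frac1{1\vee m_j}.
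\]

\begin{thm}\label{thm:curve}
If $n\ge(1+k_r/r)\log^3(n+p)$, then, with constants depending only on $\kappa$,
\[
\inf_{\tilde Z}\sup_{\mathcal P}\E\|\tilde Z-Z^*\|_F^2\ \asymp\ nk_r+\sum_{j=1}^p\min\Big(n,\frac r{m_j}\Big).
\]
For $p\le n$ the right side has order $nk_r$. The rate is attained by $\hat Z_{r+1}$ with $a_{ij}=m_j/(e\kappa)$.

If $nm_1\ge1$, it is also attained without knowledge of the curve, as follows. Assign each read to one of two halves by a fair coin. Let $Y_j$ be the total for taxon $j$ in the first half, and compute $\hat Z_{r+1}$ from the second half with $a_{ij}=(Y_j+1)/(e^2\kappa^2n)$.
\end{thm}

If $m_k\le1$, then $k_r=k$ is the number of rarest taxa that together receive at most $r$ reads per sample.

\section{Examples}

Both examples have $n=p\to\infty$ and fixed rank.

\subsection{A tail of rare taxa}

Let each sample have about $\nu=p^\beta$ reads, where $0<\beta\le1$, and let $m_j=\nu j^\gamma/\sum_ll^\gamma$ for a fixed $\gamma>0$. Then $k_r=k\asymp p\,\nu^{-1/(1+\gamma)}$. By Theorem~\ref{thm:curve}, the minimax squared error per entry has order
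\[
\nu^{-1/(1+\gamma)} .
\]
For $\beta=\gamma=1$ there is one read per cell on average, and $nm_1\ge1$. The error per entry is then of order $p^{-1/2}$, and it is attained without knowing the curve. In comparison, \eqref{eq:llc} gives $p^3\log p$ per entry. Even the expression $r(n+p)/\min M_{ij}$ gives only a constant per entry.

\subsection{Taxa that are nearly absent from a subgroup}

Let $M_{ij}=p^{-10}$ on an unknown $h\times h$ block with $h\le p/2$, and let $M_{ij}=1$ elsewhere. Then $Z^*$ has rank one, and the heterogeneity is not explained by row and column effects. Take $a=e^{-3}p^{-10}$ and omit the block in \eqref{eq:R}. Theorem~\ref{thm:main} bounds the risk by $C(h^2+p\log^2p)$, and Theorem~\ref{thm:local} gives the local lower bound $c(h^2+p)$. Here $r(n+p)/\min M_{ij}$ has order $p^{11}$.

\section{Discussion}

The accuracy of \textsc{clr} estimation depends on how many cells are poorly covered and on how they are arranged. The smallest abundance is decisive only when a large part of the table is close to it, and in that case Corollary~\ref{cor:worst} is sharp. To see this, take equal depths $\nu\ge e^2\mu p$, and let $Z^0$ have identical rows, with $\lfloor p/2\rfloor$ taxa at expected count $e^2\mu$ and the others at a common level. For $r\ge2$, every member of $\cN_{r-1}(Z^0)$ has rank at most $r$ and expected counts at least $\mu$, while $\cH_{r-1}\ge c\min\{np,\,r(n+p)/\mu\}$.

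The upper bound makes little use of the Poisson law. Let the counts be independent and nonnegative, with means $M_{ij}$ and relative variances $w_{ij}=\operatorname{Var}(W_{ij})/M_{ij}^2$. Replace $1/M_{ij}$ by $w_{ij}$ in the two sums in \eqref{eq:v}, and $1/(1\vee M_{ij})$ by $1\wedge w_{ij}$ in $c_{ij}$. Then Theorem~\ref{thm:main} holds with the additional term $Cr\E\epsilon^2$. The only change in the proof is to read ``$w_{ij}\le1$'' for ``$M_{ij}\ge1$'' in Lemma~\ref{lem:loss}. This covers overdispersed counts and dropout at a common rate.

Several points remain open. The factor in Theorem~\ref{thm:local}(i) is exponential in the rank, so local optimality is not established for general sparse tables of growing rank. We do not know whether the weights $\ell_{ij}^2$ can be avoided on the retained cells by an efficient method. The results concern the estimator \eqref{eq:est} and not the penalized likelihood, and its numerical performance has not been studied here.

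\appendix

\section{Proofs of the Theorems}

The proofs use three lemmas, which are proved in Appendix~\ref{app:lem}, and the concentration inequalities of Appendix~\ref{app:conc}. Fix $\Omega\subset\Omega_0$. Let $\Xi$ be the matrix with the entries $\xi_{ij}$ of \eqref{eq:score} on $\Omega$ and zeros elsewhere, and put $\eta=\|\Xi\|_{\op}$. On $\Omega_0$ we have $T^*_{ij}=\ell_{ij}$ and $\E\xi_{ij}^2=\ell_{ij}^2/M_{ij}$. Lemma~\ref{lem:op} therefore gives
\begin{equation}\label{eq:eta}
\E\eta^2\le\|\eta\|_{L_q}^2\le Cv(\Omega).
\end{equation}

\begin{lem}\label{lem:loss}
There is a random variable $D\ge0$ with $\E D\le3\sum_{(i,j)\notin\Omega}c_{ij}$ such that, for all $\Delta\in\mathbb R^{n\times p}$,
\[
\cL(T^*+\Delta)-\cL(T^*)\ge\tfrac14\|\Delta\|_F^2-\langle\Xi,\Delta\rangle-D .
\]
\end{lem}

\begin{lem}\label{lem:basic}
For every $\lambda>0$ and every integer $s\ge1$,
\begin{equation}\label{eq:basic}
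\tfrac18\|\hat T(\lambda)-T^*\|_F^2+(\lambda-\eta)\,\tau_s\{\hat T(\lambda)\}
\le2s(\lambda+\sqrt2\eta)^2+(\lambda+\eta)\,\tau_s(T^*)+D .
\end{equation}
\end{lem}

Call a family $\mathcal G$ of disjoint sets of cells \emph{$r$-admissible} if every linear combination of their indicator matrices has rank at most $r$. Write $M^0(G)=\sum_{(i,j)\in G}M^0_{ij}$.

\begin{lem}\label{lem:lower}
For every $r$-admissible family,
\[
\fM_r(Z^0)\ge c\sum_{G\in\mathcal G}\frac{|G|}{1\vee M^0(G)} .
\]
\end{lem}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:approx} and Corollary \ref{cor:worst}}

\paragraph{The general bound.}
Let $\Omega$ attain the minimum in \eqref{eq:R}. Put $s=r+2$ and
\[
\lambda_0=\max\big\{2\eta,\ \tau_s(T^*)/s,\ (D/s)^{1/2}\big\}.
\]
Whenever $u\ge\lambda\vee\lambda_0$, the right side of \eqref{eq:basic} is at most
\begin{equation}\label{eq:nine}
\big\{2(1+2^{-1/2})^2+\tfrac32+1\big\}su^2\le9su^2 .
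\end{equation}
If $\lambda\ge\lambda_0$, then $\lambda-\eta\ge\lambda/2$, and \eqref{eq:nine} with $u=\lambda$ gives $\tau_s\{\hat T(\lambda)\}\le18s\lambda$. Every such $\lambda$ satisfies \eqref{eq:rule}. Hence $\hat\lambda\le\bar\lambda:=\epsilon\vee2\lambda_0$.

The selected value may be smaller than $\eta$, but by \eqref{eq:rule} it satisfies
\[
(\hat\lambda-\eta)\,\tau_s\{\hat T(\hat\lambda)\}\ge-20s\eta\hat\lambda\ge-10s\bar\lambda^2 .
\]
Apply \eqref{eq:basic} at $\hat\lambda$, and \eqref{eq:nine} with $u=\bar\lambda$. Since $\hat Z_r-Z^*=\{\hat T(\hat\lambda)-T^*\}J$ and $J$ is a projection,
\[
\|\hat Z_r-Z^*\|_F^2\le152\,s\bar\lambda^2\le C\big\{s\epsilon^2+s\eta^2+\tau_s(T^*)^2/s+D\big\}.
\]
Take expectations, and use \eqref{eq:tail}, \eqref{eq:eta}, Lemma~\ref{lem:loss} and $r\le s\le3r$. This gives
\[
\E\|\hat Z_r-Z^*\|_F^2\le C\big\{r\E\epsilon^2+\cR_r+\tau_r(Z^*)^2/r\big\}.
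\]
The total count is Poisson with mean $N$, so $\E\epsilon^2=(1-e^{-N})/N\le1/(1\vee N)$. If $\Omega\neq\emptyset$, then $v(\Omega)\ge1/N$. If $\Omega=\emptyset$, then $\sum c_{ij}\ge np/(1\vee N)$. In both cases $r\E\epsilon^2\le\cR_r$. This proves Theorem~\ref{thm:main} and the first part of Theorem~\ref{thm:approx}.

\paragraph{The bounds in terms of $\mu$.}
Let $a_{ij}=\mu/e$ and let $\Omega=\Omega_0$ be the whole table, so that $D=0$. We have $\ell_{ij}=1+\log(M_{ij}/\mu)$. Since $t^2e^{1-t}\le2$ for $t\ge1$, it follows that $\ell_{ij}^2\le2M_{ij}/\mu$. The two sums in \eqref{eq:v} thus total at most $2(n+p)/\mu$. The last term of \eqref{eq:v} is at most the maximum over cells of
\[
\frac{2q}\mu\cdot\frac{\|W_{ij}-M_{ij}\|_{L_q}^2}{M_{ij}} .
\]
By Lemma~\ref{lem:pois}, this is at most $Cq/\mu^2$ when $M_{ij}\le e^{-q/4}$, and at most $C(q^2+q^3e^{q/4})/\mu$ otherwise. The first expression is at most $C(n+p)/\mu$ by the condition on $\mu$. So is the second, because $e^{q/4}\le\{e(n+p)\}^{1/2}$. Hence $v(\Omega)\le C(n+p)/\mu$, which proves the bound in expectation in Corollary~\ref{cor:worst}.

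By \eqref{eq:eta} and Markov's inequality, for $C_0$ large enough we have $\lambda\ge2\eta$ with probability at least $1-e^{-q}\ge1-(n+p)^{-2}$. On this event, \eqref{eq:basic} and \eqref{eq:tail} give, for every integer $l\ge0$,
\[
\|\hat Z(\lambda)-Z^*\|_F^2\le C\{(l+2)\lambda^2+\lambda\tau_l(Z^*)\}.
\]
Taking $l=r$ completes the proof of Corollary~\ref{cor:worst}. For the second part of Theorem~\ref{thm:approx}, let $l$ be the number of singular values of $Z^*$ that exceed $\lambda$. Then $l\le\rho_\theta\lambda^{-\theta}$ and $\tau_l(Z^*)\le\rho_\theta\lambda^{1-\theta}$. \qed

\subsection{Proof of Corollary \ref{cor:sub}}

Let $B=\hat Z_r\hat V\hat V^T$ and $P=I-\hat V\hat V^T$. Since $B$ is a best rank-$r$ approximation to $\hat Z_r$ and $BP=0$,
\[
\sigma_r(Z^*)\|\sin\Theta(\hat V,V)\|_F\le\|Z^*P\|_F\le\|Z^*-B\|_F\le2\|\hat Z_r-Z^*\|_F .
\]
Apply Theorem~\ref{thm:main}. Transposing gives the statement for the left singular vectors. \qed

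\subsection{Proof of Theorem \ref{thm:local}}

\paragraph{Lower bound.}
Take a sub-table with $m=m(S,Q)$. Assume $|S|\le|Q|$; the other case is the same with rows and columns exchanged. Split $S$ into at most $r$ groups $S_g$, each of size at most $\lceil|S|/r\rceil\le1\vee(2|S|/r)$. The sets $S_g\times\{j\}$ with $j\in Q$ form an $r$-admissible family. The sum in Lemma~\ref{lem:lower} is at least
\[
\frac{|S||Q|}{1\vee m\vee(2m|S|/r)}\ge\frac14\min\Big\{\frac{|S||Q|}{1\vee m},\ \frac{r(|S|+|Q|)}m\Big\}.
\]
Hence $\fM_r(Z^0)\ge c\cH_r$.

For the upper bounds, let $Z\in\cN_r(Z^0)$ have expected counts $M$. Then $\rank Z\le2r$ and $e^{-2}\le M_{ij}/M^0_{ij}\le e^2$. It follows that $\Omega_0$ is the whole table and that $\ell_{ij}\le2L+5\le7L$. By Theorem~\ref{thm:main}, it suffices to bound $\cR_{2r}$.

\paragraph{Part (ii).}
On a block $S\times Q$ of the partition, with $m=m(S,Q)$, we have $M_{ij}\ge m/(e^2\kappa)$. Let $\Omega$ be the union of the blocks on which the second term attains the minimum in \eqref{eq:H}.

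On each omitted block, $\sum c_{ij}\le C\kappa L^2|S||Q|/(1\vee m)\le C\kappa L^2\cH_r$. There are at most $K^2$ such blocks.

On each retained block, $r(|S|+|Q|)/m\le\cH_r$. A row or a column meets at most $K$ blocks, so the two sums in \eqref{eq:v} are at most $C\kappa L^2K\cH_r/r$. A retained block also satisfies $r(|S|+|Q|)/m\le|S||Q|$, which implies $1/m\le|S|$. Therefore
\[
r(m^{-1}+m^{-2})\le r(1+|S|)/m\le\cH_r .
\]
By \eqref{eq:third}, the last term of \eqref{eq:v} is at most $C\kappa^2L^2q^3\cH_r/r$. Adding these contributions proves (ii).

\paragraph{Part (i).}
The matrix $\log M^0$ has rank at most $r+1$. Its rows thus lie in a ball of radius $L$, in the maximum norm, of a space of dimension at most $r+1$. By the volume bound, this ball is covered by at most $(1+8L)^{r+1}$ balls of radius $1/4$. The rows therefore fall into at most $(9L)^{r+1}$ classes of diameter at most $1/2$, and so do the columns. Two entries of $\log M^0$ in the same block differ by at most $1$. Apply (ii) with $\kappa=e$ and $K\le(9L)^{r+1}$.

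\paragraph{Part (iii).}
Let $I$ consist of the $r$ rows with the largest sums $\sum_j1/M^0_{ij}$. The single cells in these rows form an $r$-admissible family, so
\[
\sum_{i\in I}\sum_j1/M^0_{ij}\le C\fM_r(Z^0).
\]
Each remaining row then has sum at most $C\fM_r(Z^0)/r$. Choose $r$ columns in the same way, and let $\Omega$ consist of the cells outside the chosen rows and columns. The omitted cells cost at most $CL^2\fM_r(Z^0)$. Since $(M^0_{ij})^{-2}\le(M^0_{ij})^{-1}$, \eqref{eq:third} gives $v(\Omega)\le CL^2q^3\fM_r(Z^0)/r$. This proves (iii). \qed

\subsection{Proof of Theorem \ref{thm:curve}}

Constants may depend on $\kappa$. Write $\rho=nk_r+\sum_j\min(n,r/m_j)$, and note that $k\ge r\ge1$. If $k<p$, then $r<\sum_{j\le k+1}(1\wedge m_j)$. Since the $m_j$ increase,
\begin{equation}\label{eq:k}
\frac r{m_{k+1}}\le\sum_{j\le k+1}\frac{1\wedge m_j}{m_j}=\sum_{j\le k+1}\frac1{1\vee m_j}\le2k_r .
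\end{equation}
Also $\min(n,r/m_j)\le n/(1\vee m_j)$. Using this for $j\le k$ and \eqref{eq:k} for $j>k$ gives $nk_r\le\rho\le2(n+p)k_r$. Thus $\rho\asymp nk_r$ when $p\le n$.

\paragraph{Lower bound.}
Take $M^0_{ij}=m_j$. Then $\rank Z^0\le1$, and with these depths $\cN_r(Z^0)$ is contained in $\mathcal P$.

Split the rows into at most $r$ groups $S_g$ of size at most $2n/r$. Lemma~\ref{lem:lower}, applied to the sets $S_g\times\{j\}$, gives the lower bound $c\sum_j\min(n,r/m_j)$.

Next put $u_j=\sum_{l\le j}(1\wedge m_l)$, and let $Q_g=\{j\le k:g-1<u_j\le g\}$ for $g=1,\dots,r$. If $Q_g$ contains a $j$ with $m_j\ge1$, then the increments of $u$ on both sides of $j$ equal one, so $Q_g=\{j\}$. Otherwise $\sum_{j\in Q_g}m_j\le2$. The sets $\{i\}\times Q_g$ form an $r$-admissible family, and their sum in Lemma~\ref{lem:lower} is at least $nk_r/2$. The two bounds together give $c\rho$.

\paragraph{Upper bound.}
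With $a_{ij}=m_j/(e\kappa)$, the set $\Omega_0$ is the whole table and $\ell_{ij}\le C$. Let $\Omega$ consist of the columns $j>k$ with $m_j\ge r/n$.

The columns $j\le k$ cost at most $Cnk_r$. Each other omitted column costs at most $Cn=C\min(n,r/m_j)$. If $\Omega$ is nonempty, then \eqref{eq:third} and \eqref{eq:k} give
\begin{align*}
r\,v(\Omega)&\le C\Big\{\sum_{j:\,m_j\ge r/n}\frac r{m_j}+\frac{rn}{m_{k+1}}+q^3\Big(\frac r{m_{k+1}}+\frac r{m_{k+1}^2}\Big)\Big\}\\
&\le C\big\{\rho+q^3k_r(1+k_r/r)\big\}\le C\rho ,
\end{align*}
where the last step uses the condition on $n$. Hence $\cR_{r+1}\le C\rho$, and Theorem~\ref{thm:main} applies.

\paragraph{Unknown curve.}
By Poisson thinning, the two halves are independent and follow the model with the same $Z^*$ and expected counts $M/2$. Put $y_j=\E Y_j=\sum_iM_{ij}/2$ and $\zeta_j=\log\{(Y_j+1)/y_j\}$. Since $t^2\le e^t+e^{-t}-2$,
\[
\E\zeta_j^2\le(1+1/y_j)+(1-e^{-y_j})-2\le1/y_j\le2\kappa/(nm_j).
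\]
Condition on the first half. Because $\kappa^{-2}\le nM_{ij}/(2y_j)\le\kappa^2$, the target $T^*_{ij}=\log\{M_{ij}/(2a_{ij})\}$ for the second half satisfies
\[
2-\zeta_j\le T^*_{ij}\le2+4\log\kappa-\zeta_j .
\]
A column with $|\zeta_j|\le1$ therefore lies in $\Omega_0$ and has $\ell_{ij}\le C$. We treat these columns as in the preceding paragraph. Every other column has $\ell_{ij}\le C|\zeta_j|$, and we omit it at a cost of at most $Cn\zeta_j^2$. By Theorem~\ref{thm:main}, the conditional risk is at most $C(\rho+n\sum_j\zeta_j^2)$. Its expectation is at most $C(\rho+\sum_j1/m_j)$. Finally, $nm_1\ge1$ implies $1/m_j\le\min(n,r/m_j)$, so the risk is at most $C\rho$. \qed

\section{Proofs of the Lemmas}\label{app:lem}

\subsection{Proof of Lemma \ref{lem:loss}}

Fix a cell. Write $t=T^*_{ij}$, $x=\Delta_{ij}$ and $f(u)=u^2/2+(W_{ij}/a_{ij})\psi(u)$. On $\Omega_0$, strong convexity and \eqref{eq:score} give
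\[
f(t+x)-f(t)\ge x^2/2-\xi_{ij}x .
\]
We use this inequality as it stands on $\Omega$.

For a cell of $\Omega_0\setminus\Omega$ with $M_{ij}\ge1$, the right side is at least $x^2/4-D_{ij}$, where $D_{ij}=\xi_{ij}^2$. Here $\E D_{ij}=c_{ij}$.

Every remaining cell has $c_{ij}=\ell_{ij}^2$. Since $\psi\ge0$,
\[
f(t+x)-f(t)\ge\frac{x^2}2+tx-\frac{W_{ij}}{a_{ij}}\psi(t)\ge\frac{x^2}4-D_{ij},
\qquad D_{ij}=t^2+\frac{W_{ij}}{a_{ij}}\psi(t).
\]
Now $\E D_{ij}=t^2+e^t\psi(t)$. For $t\ge1$ we have $e^t\psi(t)=1+t$, and for $t<1$ we have $e^t\psi(t)=(3-t)e^{t-1}\le2$. Hence $\E D_{ij}\le3\ell_{ij}^2$.

Sum over all cells, and put $D=\sum_{(i,j)\notin\Omega}D_{ij}$. \qed

\subsection{Proof of Lemma \ref{lem:basic}}

This is the usual argument for nuclear norm penalties \cite{klt,nw}, except that the tail of the estimator is kept so that $\lambda<\eta$ is allowed. Write $\hat T=\hat T(\lambda)$, $\Delta=\hat T-T^*$, $x=\|\Delta\|_F$, $\hat\tau=\tau_s(\hat T)$ and $\tau^*=\tau_s(T^*)$. Optimality of $\hat T$ and Lemma~\ref{lem:loss} give
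\[
x^2/4\le\eta\|\Delta\|_*+\lambda(\|T^*\|_*-\|\hat T\|_*)+D .
\]
The sum of the $s$ largest singular values is a norm, and it is at most $\sqrt s\,\|\cdot\|_F$. Hence
\[
\|T^*\|_*-\|\hat T\|_*\le\sqrt s\,x+\tau^*-\hat\tau .
\]
Subtracting the best rank-$s$ approximations of $\hat T$ and $T^*$ shows that $\tau_{2s}(\Delta)\le\hat\tau+\tau^*$. Hence
\[
\|\Delta\|_*\le\sqrt{2s}\,x+\hat\tau+\tau^* .
\]
Insert both bounds, and use $\sqrt s(\lambda+\sqrt2\eta)x\le x^2/8+2s(\lambda+\sqrt2\eta)^2$. \qed

\subsection{Proof of Lemma \ref{lem:lower}}

We use Assouad's method \cite{tsybakov}. Split the columns into two parts, each of size at most $\lceil p/2\rceil\le2p/3$. Restricting every $G$ to one part preserves admissibility and does not increase $M^0(G)$. One of the two restrictions thus retains at least half of the sum in the lemma. We may therefore assume that $\mathcal G$ occupies at most $2p/3$ columns.

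Put $\delta_G=\frac12\{1\vee M^0(G)\}^{-1/2}$. For $\omega\in\{0,1\}^{\mathcal G}$, define
\[
Z_\omega=Z^0+\Big(\sum_G\omega_G\delta_G\one_G\Big)J\in\cN_r(Z^0),
\]
where $\one_G$ is the indicator matrix of $G$. The expected counts under $Z_\omega$ are at most $e^{1/2}M^0_{ij}$. A row vector $z$ with at most $2p/3$ nonzero entries satisfies $\|zJ\|^2\ge\|z\|^2/3$ by the Cauchy--Schwarz inequality. Therefore
\begin{equation}\label{eq:sep}
\|Z_\omega-Z_{\omega'}\|_F^2\ge\frac13\sum_{G:\,\omega_G\ne\omega'_G}|G|\delta_G^2 .
\end{equation}

Suppose that $\omega'$ is obtained from $\omega$ by changing $\omega_G$ from $0$ to $1$. Let $x_i$ be the probability under $Z_\omega$ that a read from sample $i$ falls in $G$. The Kullback--Leibler divergence between the two laws of $W$ is
\[
\sum_i\nu_i\big[\log\{1+x_i(e^{\delta_G}-1)\}-\delta_Gx_i\big]
\le\delta_G^2\sum_i\nu_ix_i\le e^{1/2}\delta_G^2M^0(G)\le\frac12 .
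\]
By Pinsker's inequality, their total variation distance is at most $1/2$. Under the uniform prior on $\omega$, any estimator of $\omega_G$ consequently errs with probability at least $1/4$.

Given $\tilde Z$, let $Z_{\tilde\omega}$ be a nearest member of the family. Then $\|\tilde Z-Z_\omega\|_F\ge\frac12\|Z_{\tilde\omega}-Z_\omega\|_F$. By \eqref{eq:sep}, the Bayes risk of $\tilde Z$ is at least $\frac1{48}\sum_G|G|\delta_G^2$. \qed

\section{Concentration Inequalities}\label{app:conc}

Recall that $q=2\lceil\log(n+p)\rceil\ge4$. We use Theorem~3.1 of Bandeira and van Handel \cite{bvh} in the following form. For independent standard normal variables $g_{ij}$ and fixed numbers $b_{ij}$,
\begin{equation}\label{eq:bvh}
\E\|(g_{ij}b_{ij})\|_{\op}\le C\Big\{\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_ib_{ij}^2\Big)^{1/2}+\max_{i,j}|b_{ij}|\sqrt{\log(n\wedge p)}\Big\}.
\end{equation}
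The next lemma follows from it by the conditioning argument of \cite[Section 3.2]{bvh}.

\begin{lem}\label{lem:op}
If the $n\times p$ matrix $\Xi$ has independent centered entries in $L_q$, then
\[
\big\|\,\|\Xi\|_{\op}\big\|_{L_q}^2\le C\Big\{\max_i\sum_j\E\Xi_{ij}^2+\max_j\sum_i\E\Xi_{ij}^2+q\max_{i,j}\|\Xi_{ij}\|_{L_q}^2\Big\}.
\]
\end{lem}

\begin{proof}
Put $l=q/2$, $S_i=\sum_j\Xi_{ij}^2$, $S'_j=\sum_i\Xi_{ij}^2$ and $B=\max_{i,j}\Xi_{ij}^2$. By symmetrization and Jensen's inequality, we may replace $\Xi$ by $(g_{ij}\Xi_{ij})$ at the cost of a universal factor. Given $\Xi$, the operator norm of this matrix is a $\sqrt B$-Lipschitz function of $g$. Gaussian concentration \cite[Chapter 5]{blm} and \eqref{eq:bvh} yield
\[
\big\|\,\|\Xi\|_{\op}\big\|_{L_q}^2\le C\big\{\|\max_iS_i\|_{L_l}+\|\max_jS'_j\|_{L_l}+q\|B\|_{L_l}\big\}.
\]
Since $l\ge\log(n+p)$, bounding each maximum of $l$th powers by their sum gives
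\[
\|B\|_{L_l}\le e^2\max_{i,j}\|\Xi_{ij}\|_{L_q}^2,\qquad \|\max_iS_i\|_{L_l}\le e\max_i\|S_i\|_{L_l}.
\]
Next, $S_i^{l-1}\le(S_i-\Xi_{ij}^2)^{l-1}+(l-1)\Xi_{ij}^2S_i^{l-2}$. Multiply by $\Xi_{ij}^2$, sum over $j$, and use independence to obtain
\[
\E S_i^l\le\E S_i\;\E S_i^{l-1}+(l-1)\E(BS_i^{l-1}).
\]
H\"older's inequality now gives $\|S_i\|_{L_l}\le\E S_i+l\|B\|_{L_l}$. The column sums $S'_j$ are bounded in the same way.
\end{proof}

\begin{lem}\label{lem:pois}
If $W\sim\mathrm{Pois}(m)$, then $\|W-m\|_{L_q}^2\le C(qm+q^2)$. If also $m\le e^{-q/4}$, then $\|W-m\|_{L_q}\le C$.
\end{lem}

\begin{proof}
The first bound follows by integrating the Poisson tail bound $\mathbf P\{|W-m|>\sqrt{2mt}+t/3\}\le2e^{-t}$ \cite[Chapter 2]{blm}. For the second, use $je^{-j/4}\le4/e$ to get
\[
\E W^q\le\sum_{j\ge1}\frac{(je^{-j/4})^q}{j!}\le e\,(4/e)^q .
\]
Since $m\le1$, the claim follows from the triangle inequality.
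\end{proof}

\end{document}
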